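# Bidirectional Language Modelling: Optimal Bounds on Representational Conciseness

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidirectional language model can be far smaller than every unidirectional model of the same distribution. Shopov and Gerdjikov (2024) proved that $N$ states can replace $2^{\Omega(N)}$ states. In this work, we show that the gap is super-exponential and determine it up to a constant factor in the exponent, for every alphabet with at least two letters. Over a fixed alphabet, the gap is $2^{\Theta(N^3\log N)}$ for bisequential decompositions. For standard latent decompositions, whose generators can be sampled directly, it is $2^{\Theta(N^{5/2})}$. The lower bounds hold for both reading directions at once. The second result also settles the cost of determinising unambiguous weighted automata with positive real weights, for which the classical argument gives $2^{O(N^3)}$.

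## 1 Introduction

Language models either process text in one fixed direction (Brown et al., 2020) or use the context on both sides of a token (Devlin et al., 2019). Automata theory makes it possible to compare the two designs precisely. A unidirectional model with finite memory is a sequential transducer (Svete and Cotterell, 2023). Its bidirectional counterpart is a *bisequential decomposition* (Elgot and Mezei, 1965), in which a right-to-left encoder annotates a word and a left-to-right generator scores the result.

Shopov and Gerdjikov (2024) developed this correspondence into a theory of rational and latent language models. Their conciseness result (Theorems 4.3 and 4.4) exhibits decompositions with $O(n|\Sigma|)$ states whose distributions need $\Omega(|\Sigma|^n)$ states in either single direction. The proof uses only the support of the distribution. It does not measure the cost of remembering probabilities, and it has no matching upper bound.

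In this work, we determine the gap for two of their representations. The table gives the worst-case number of states needed in the better direction, over the language models that can be represented in both.

| Representation | Fixed alphabet | $\sigma\ge2$ letters |
|---|---|---|
| Bisequential, $N$ states in each transducer | $2^{\Theta(N^3\log N)}$ | $\binom{N+\sigma}{\sigma}^{\Theta(N^3)}$ |
| Standard latent, $N$ states in the generator | $2^{\Theta(N^{5/2})}$ | $\big(1+\sqrt{\sigma/N}\big)^{\Theta(N^3)}$ |

Both lower bounds come from one family of language models. The main technical step is the upper bound in the second row. The classical analysis of determinisation (Mohri, 1997; Buchsbaum et al., 2000) compares runs two at a time and yields $2^{O(N^3\log\sigma)}$ states. We compare each run with all the others at once. This shows that a run carries less information when it has many competitors, and it leads to the exponent $5/2$.

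## 2 Representations of Language Models

In this section, we recall the representations of Shopov and Gerdjikov (2024) and relate them to unambiguous automata.

Throughout, $\Sigma$ is an alphabet with $\sigma\ge2$ letters, $\epsilon$ is the empty word and $\alpha^\top$ is the reverse of $\alpha$. A *language model* is a probability distribution $\mathbb P$ on $\Sigma^*$. Logarithms are natural, and all constants in asymptotic notation are absolute.

### 2.1 Sequential Language Models

**Definition 2.1.** A *sequential transducer* is a deterministic finite automaton with an initial output, an output on each transition and a final output at each state. The outputs are either words or numbers in $[0,1]$. The value of an input is the product of the outputs along its run, and the resulting function is called *sequential*. A function $f$ is *co-sequential* if $\alpha\mapsto f(\alpha^\top)^\top$ is sequential, where reversal leaves numbers unchanged.

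We write $\operatorname{seq}(\mathbb P)$ for the least number of states of a sequential transducer for $\mathbb P$. We write $\operatorname{coseq}(\mathbb P)$ for the same quantity for $\alpha\mapsto\mathbb P(\alpha^\top)$.

### 2.2 Bisequential and Latent Decompositions

Both kinds of decomposition express a language model as $\mathbb P(\alpha)=g(\eta(\alpha))$, with an *encoder* $\eta\colon\Sigma^*\to\Gamma^*$ and a sequential *generator* $g\colon\Gamma^*\to[0,1]$.

**Definition 2.2.** The decomposition is *bisequential* if $\eta$ is co-sequential. It has *size at most* $N$ if $\eta$ and $g$ are realised by transducers with at most $N$ states each.

**Definition 2.3.** The decomposition is *standard latent* if

(i) $\Gamma=\Sigma\times\Gamma'$ and the first components of $\eta(\alpha)$ spell $\alpha$;

(ii) $\operatorname{Supp}(g)\subseteq\operatorname{Im}(\eta)$.

It has *size at most* $N$ if $g$ is realised by a transducer with at most $N$ states.

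In Definition 2.3, $g$ is itself a language model, and one samples from $\mathbb P$ by sampling from $g$ and deleting the annotations. The generator alone therefore describes $\mathbb P$, which is why the encoder is not counted. On the other hand, this generator has to spend states on rejecting invalid annotations, which the generator in Definition 2.2 need not do.

### 2.3 Unambiguous Automata

**Definition 2.4.** An *unambiguous automaton* is a non-deterministic finite automaton with at most one accepting run on each word, and with positive weights on its transitions, initial states and final states. It *represents* $\mathbb P$ if $\mathbb P(\alpha)$ is the product of the weights along the accepting run on $\alpha$, or $0$ if there is none. We assume that every state lies on an accepting run.

**Proposition 2.1.** *A language model with a standard latent decomposition of size at most $N$ is represented by an unambiguous automaton with at most $N$ states. Conversely, such an automaton with weights at most $1$ yields a standard latent decomposition of size at most $N+2$.*

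We shall repeatedly use the following consequence of Definition 2.4.

> **(U)** For every word $u$ and state $p$, at most one run on $u$ leads from an initial state to $p$.

Let $S_u$ be the set of states for which this run exists. For $p\in S_u$, let $x_u(p)$ be the logarithm of its weight, including the initial weight. We write $\operatorname{wt}(e)$ for the logarithm of the weight of a transition $e$, and extend $\operatorname{wt}$ additively to runs.

**Definition 2.5.** The *configuration* of $u$ consists of $S_u$ and of $x_u$ up to an additive constant. The *pair graph* has vertex set $\bigcup_u S_u\times S_u$. For each vertex $(p,q)$ and transitions $e=(p,a,p')$ and $f=(q,a,q')$, it has an edge $(e,f)$ from $(p,q)$ to $(p',q')$ of weight $\operatorname{wt}(e)-\operatorname{wt}(f)$.

We call two words *$n$-close* if they have the forms $\gamma\alpha'$ and $\gamma\beta'$ with $|\alpha'|,|\beta'|\le n$. The next criterion is classical (Choffrut, 1977; Mohri, 1997); compare Theorem 3.3 of Shopov and Gerdjikov (2024).

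**Proposition 2.2.** *Let an unambiguous automaton represent a language model $\mathbb P$. The following are equivalent:*

*(i) $\mathbb P$ is sequential;*

*(ii) for each $n$, the ratio $\mathbb P(\alpha)/\mathbb P(\beta)$ takes finitely many values on $n$-close words of $\operatorname{Supp}(\mathbb P)$;*

*(iii) there are finitely many configurations.*

*When they hold, $\operatorname{seq}(\mathbb P)$ is at most the number of configurations, and every closed walk in the pair graph has weight $0$.*

Appendix B proves both propositions.

## 3 Conciseness of Bisequential Decompositions

In this section, we construct the language models behind both lower bounds and obtain the optimal gap for bisequential decompositions.

### 3.1 Motivating Example

Consider words that consist of blocks $w_1,\dots,w_s$ followed by an index $i$, and that have weight $\omega(w_i)$. A bidirectional model reads the index first and evaluates one block. A left-to-right model must remember all the ratios $\omega(w_i)/\omega(w_s)$.

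We want $\omega$ to take many values. However, if the ratios take infinitely many values, then the model is not sequential at all. The blocks therefore have to be bounded, and the run that evaluates a block has too few states to enforce a large bound.

We let the *competing* runs enforce it. A run that selected an earlier block already keeps a counter in order to check the index. Each line of the current block increments this counter, and the increments are undone afterwards. The evaluating run may then loop over arbitrarily many lines. If it loops for too long, all its competitors overflow, and no ratio remains to be remembered.

### 3.2 Selection Language Models

Fix integers $d,m,t\ge1$ and $s\ge2$. Let $B$ be a copy of $\Sigma$, and take seven further letters $\mathtt o$, $\mathtt{;}$, $\oplus$, $\ominus$, $\mathtt{/}$, $\#$ and $\diamond$.

**Definition 3.1.** Blocks are built in four steps.

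(i) A *field* is a word $\mathtt o^i\,b\,\mathtt o^j\,\mathtt{;}$ with $b\in B$ and $0\le i,j<d$.

(ii) A *line* is $\oplus$ followed by exactly $m$ fields.

(iii) A *round* is any number of lines, then any number of letters $\ominus$, then $\mathtt{/}$.

(iv) A *block* is exactly $t$ rounds followed by $\#$.

Choose distinct primes $p_{\rho,\kappa,f}$ for $1\le\rho\le t$, $1\le\kappa\le m$ and all fields $f$. An occurrence of $f$ as the $\kappa$-th field of a line in the $\rho$-th round has weight $1/p_{\rho,\kappa,f}$. The *weight* $\omega(w)$ of a block is the product of the weights of its fields.

The *height* of a word is its number of letters $\oplus$ and $\#$ minus its number of letters $\ominus$.

**Definition 3.2.** A word without $\diamond$ is *admissible* if it has the form $\alpha=uwv$, where

(i) $u$ is empty or ends with $\#$, and every factor of $u$ without $\ominus$ contains at most $s$ letters $\oplus$;

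(ii) $w$ is a block;

(iii) $v$ has height $0$, and all its suffixes have heights in $[-2s,0]$.

This factorisation is unique. Indeed, $\#v$ is the shortest suffix of $\alpha$ of positive height, and $w$ starts after the preceding $\#$, or at the beginning if there is none. We call $w$ the *selected block* and put $\omega(\alpha):=\omega(w)$.

To return to $\Sigma$, fix two letters $0,1\in\Sigma$. Let $\chi$ code each letter by four letters of $\Sigma$. The first three are bits that identify either one of the seven special letters or the class $B$. The fourth is $0$ for a special letter, and is the letter itself for a member of $B$.

**Definition 3.3.** The *selection language model* $\mathbb P_{d,m,s,t}$ is the normalisation of the function that maps $\epsilon$ to $1$, maps each word $\xi=\chi(\alpha\diamond\beta^\top)$ with $\alpha,\beta$ admissible to
$$(2\sigma)^{-|\xi|}\,\omega(\alpha)\,\omega(\beta),$$
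and maps all other words to $0$.

The total mass before normalisation lies in $[1,2]$, so the model is well defined.

**Proposition 3.1.** *The model $\mathbb P=\mathbb P_{d,m,s,t}$ is sequential and co-sequential, and*
$$\operatorname{seq}(\mathbb P),\ \operatorname{coseq}(\mathbb P)\ \ge\ \binom{s+d^2\sigma-1}{s}^{mt(s-1)}.$$

**Proposition 3.2.** *(i) The model $\mathbb P_{d,m,s,t}$ is represented by an unambiguous automaton with $O(s+dmt)$ states and weights at most $1$.*

*(ii) The model $\mathbb P_{1,m,s,t}$ has a bisequential decomposition of size $O(s+m+t)$.*

The proofs are in Appendices C.1 and C.2.

### 3.3 The Optimal Gap

**Theorem 3.1.** *The following hold for all $\sigma\ge2$ and all $N$ above an absolute constant.*

*(i) Some sequential and co-sequential language model $\mathbb P$ has a bisequential decomposition of size at most $N$ and satisfies*
$$\operatorname{seq}(\mathbb P),\ \operatorname{coseq}(\mathbb P)\ \ge\ \binom{N+\sigma}{\sigma}^{\Omega(N^3)}.$$

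*(ii) Let $\mathbb P$ have a bisequential decomposition of size at most $N$. If $\mathbb P$ is co-sequential, then $\operatorname{coseq}(\mathbb P)\le\binom{N+\sigma}{\sigma}^{O(N^3)}$. If $\mathbb P$ is sequential, then $\operatorname{seq}(\mathbb P)\le\binom{N^2+\sigma}{\sigma}^{O(N^3)}$.*

For a fixed alphabet, all these bounds are $2^{\Theta(N^3\log N)}$. Intuitively, a unidirectional model follows $N$ hypotheses. For each of them it counts the occurrences of about $N^2$ independent weights, and every count takes about $\log N$ bits. Appendix C.3 gives the proof.

## 4 Conciseness of Latent Decompositions

In this section, we turn to standard latent decompositions. They include every standard bisequential decomposition whose generator is a language model, regardless of the size of its encoder.

### 4.1 The Optimal Gap

**Theorem 4.1.** *The following hold for all $\sigma\ge2$ and all $N$ above an absolute constant, with*
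$$\lambda:=\log\big(1+\sqrt{\sigma/N}\big).$$

*(i) Some sequential and co-sequential language model $\mathbb P$ has a standard latent decomposition of size at most $N$ and satisfies $\operatorname{seq}(\mathbb P),\operatorname{coseq}(\mathbb P)\ge2^{\Omega(\lambda N^3)}$.*

*(ii) Let $\mathbb P$ have a standard latent decomposition of size at most $N$, or be represented by an unambiguous automaton with at most $N$ states. If $\mathbb P$ is sequential, then $\operatorname{seq}(\mathbb P)\le2^{O(\lambda N^3)}$. If $\mathbb P$ is co-sequential, then $\operatorname{coseq}(\mathbb P)\le2^{O(\lambda N^3)}$.*

Thus the gap is $2^{\Theta(N^{5/2}\sqrt\sigma)}$ for $\sigma\le N$, and $2^{\Theta(N^3\log(2\sigma/N))}$ for $\sigma\ge N$.

The lower bound rests on a trade-off. A field offers $d^2\sigma$ independent weights but costs only $O(d)$ states, because the generator counts $i$ and guesses $j$. With $N$ lines per block, about $N$ weights per position can be put to use. For $\sigma\le N$, we therefore take $d\approx\sqrt{N/\sigma}$, which leaves room for about $\sqrt{N\sigma}$ fields per line.

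### 4.2 Runs with Many Competitors

The upper bound shows that no other construction does better. Its core is the following statement.

**Proposition 4.1.** *Let an unambiguous automaton with at most $N$ states represent a sequential language model. For each integer $1\le k\le N$, there is a finite set $X_k\subseteq\mathbb R$ with*
$$\log|X_k|=O\Big(\lambda N^2\sqrt{N/k}+N^2\min\big\{1,(\sigma N/k^2)^{2/3}\big\}\Big)$$
*and with the following property. Let $u$ be a word, and let $R$ be a set of runs on a common word that start in $S_u$ and have at least $k$ distinct first states. Then $\operatorname{wt}(\pi)-\operatorname{wt}(\pi')\in X_k-X_k$ for all $\pi,\pi'\in R$.*

Over a fixed alphabet, the difference between two runs takes $O(N^2)$ bits to describe. With $\Omega(N)$ competitors, the proposition reduces this to $O(N^{3/2})$.

The proof distinguishes two kinds of step. If a step leaves a strongly connected component of the pair graph for most competitors, then it uses up part of a budget of $O(N^2)$, and only a few transitions do so cheaply. Otherwise, its weight can be rewritten in terms of a competitor's transition. Unambiguity forces most competitors to have few outgoing transitions, so only a few weights are needed for the rewriting. Appendix D gives the details.

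## 5 Conclusion

We determined how many states bidirectionality can save, up to a constant factor in the exponent. Over a fixed alphabet, the answer is $2^{\Theta(N^3\log N)}$ for bisequential decompositions and $2^{\Theta(N^{5/2})}$ for standard latent decompositions. In both cases, the dominant cost of reading in one direction is that of remembering the relative probabilities of competing hypotheses.

## Limitations

We do not determine the constants in the exponents, and we do not treat one-letter alphabets. Over large alphabets, we do not show that the last bound of Theorem 3.1(ii) is tight; the matching bounds there concern the right-to-left direction and the better of the two directions.

Our results concern exact representation. The selection language models give probability zero to some words, so our lower bounds do not cover models with full support. Finally, the upper bounds do not extend to non-standard latent decompositions, where an unrestricted encoder can hide arbitrarily much information.

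## References

Cyril Allauzen and Mehryar Mohri. 2003. Efficient algorithms for testing the twins property. *Journal of Automata, Languages and Combinatorics*, 8(2):117–144.

Shaull Almagor, Guy Arbel, and Sarai Sheinvald. 2026a. A complexity bound for determinisation of min-plus weighted automata. arXiv:2602.01221.

Shaull Almagor, Ismaël Jecker, Filip Mazowiecki, Łukasz Orlikowski, David Purser, and Henry Sinclair-Banks. 2026b. Representing one letter weighted automata over the tropical semiring. arXiv:2606.26038.

Tom Brown et al. 2020. Language models are few-shot learners. In *Advances in Neural Information Processing Systems*, volume 33, pages 1877–1901.

Adam L. Buchsbaum, Raffaele Giancarlo, and Jeffery R. Westbrook. 2000. On the determinization of weighted finite automata. *SIAM Journal on Computing*, 30(5):1502–1531.

Christian Choffrut. 1977. Une caractérisation des fonctions séquentielles et des fonctions sous-séquentielles en tant que relations rationnelles. *Theoretical Computer Science*, 5(3):325–337.

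Jacob Devlin, Ming-Wei Chang, Kenton Lee, and Kristina Toutanova. 2019. BERT: Pre-training of deep bidirectional transformers for language understanding. In *Proceedings of NAACL-HLT*, pages 4171–4186.

Karolina Drabik, Anita Dürr, Fabian Frei, Filip Mazowiecki, and Karol Węgrzycki. 2025. Fine-grained complexity of ambiguity problems on automata and directed graphs. arXiv:2501.14725.

Calvin C. Elgot and Jorge E. Mezei. 1965. On relations defined by generalized finite automata. *IBM Journal of Research and Development*, 9(1):47–68.

Ismaël Jecker, Filip Mazowiecki, and David Purser. 2023. Determinisation and unambiguisation of polynomially-ambiguous rational weighted automata. arXiv:2310.02204.

Mehryar Mohri. 1997. Finite-state transducers in language and speech processing. *Computational Linguistics*, 23(2):269–311.

Marcel-Paul Schützenberger. 1961. A remark on finite transducers. *Information and Control*, 4(2):185–196.

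Georgi Shopov and Stefan Gerdjikov. 2024. Consistent bidirectional language modelling: Expressive power and representational conciseness. In *Proceedings of EMNLP*, pages 5724–5768.

Anej Svete and Ryan Cotterell. 2023. Recurrent neural language models as probabilistic finite-state automata. In *Proceedings of EMNLP*, pages 8069–8086.

Jacobus H. van Lint and Richard M. Wilson. 2001. *A Course in Combinatorics*, second edition. Cambridge University Press.

## A Related Work

The closest work is that of Shopov and Gerdjikov (2024), from which we take the representations and the question. Our use of a word together with a mirrored word follows their idea of placing an obstacle at each end.

The condition that closed walks in the pair graph have weight zero is the *twins property* of Choffrut (1977) and Mohri (1997). Configurations are the states of Mohri's determinisation, and erasing closed walks is the standard way to prove that it terminates. Buchsbaum et al. (2000) bound the size of its output and obtain a tight bound for acyclic automata. Our Proposition C.1 is this classical argument with multisets counted in place of words. We are not aware of an earlier bound with exponent $o(N^3)$ for general unambiguous automata with real weights.

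Testing the twins property is studied by Allauzen and Mohri (2003) and Drabik et al. (2025). Other recent work on determinisation treats polynomially ambiguous automata over the rationals (Jecker et al., 2023), general min-plus automata (Almagor et al., 2026a) and one-letter alphabets (Almagor et al., 2026b).

Two further ingredients are standard. The two scans in Proposition 3.2(ii) form a bimachine (Schützenberger, 1961). Proposition D.1 adapts the elementary generating-function bound on the number of integer partitions (see van Lint and Wilson, 2001).

## B Representations of Language Models

*Proof of Proposition 2.1.* Take the generator of a standard latent decomposition. Delete the transitions with output $0$, and declare final the states with positive final output. Delete the states that lie on no accepting run, and erase the annotations.

The accepting runs on $\alpha$ now correspond to the words of $\operatorname{Supp}(g)$ whose first components spell $\alpha$. Such a word belongs to $\operatorname{Im}(\eta)$, so it equals $\eta(\alpha)$. Hence the automaton is unambiguous and represents $\mathbb P$. In particular, no two of its transitions share their source, letter and target.

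Conversely, let $\eta$ annotate each letter with the transition that reads it in the accepting run, or with a dummy symbol if there is no such run. The generator checks that the annotations form an accepting run on the given letters and multiplies the weights. It uses the states of the automaton, a sink, and a new initial state with final output $\mathbb P(\epsilon)$. □

*Proof of Proposition 2.2.* Assume (i). Then $\mathbb P(\gamma\alpha')/\mathbb P(\gamma\beta')$ depends only on $\alpha'$, $\beta'$ and the state that a sequential transducer reaches on $\gamma$. This gives (ii).

Assume (ii). For each state $p$, fix a word $v_p$ that leads from $p$ to a final state. For $p,q\in S_u$, unambiguity gives
$$\log\frac{\mathbb P(uv_p)}{\mathbb P(uv_q)}=x_u(p)-x_u(q)+c_{p,q},$$
where $c_{p,q}$ does not depend on $u$. Thus $x_u(p)-x_u(q)$ takes finitely many values, which gives (iii).

Assume (iii). The configuration of $u$ determines that of $ua$. If $S_u\ne\emptyset$, it also determines $\mathbb P(ua\Sigma^*)/\mathbb P(u\Sigma^*)$ and $\mathbb P(u)/\mathbb P(u\Sigma^*)$. Take the configurations as states and these numbers as transition and final outputs, with outputs $0$ at the empty configuration. This transducer realises $\mathbb P$.

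Finally, repeating a closed walk of non-zero weight at $(p,q)$ would produce infinitely many values of $x_u(p)-x_u(q)$. □

## C Conciseness of Bisequential Decompositions

### C.1 Small Representations of Selection Language Models

In this appendix, we construct the representations claimed in Proposition 3.2. In both parts, the normalising constant is an initial factor in $(0,1]$, each letter of $\Sigma$ contributes a factor $1/(2\sigma)$, and the empty word costs $O(1)$ extra states.

*Proof of Proposition 3.2(i).* We first build an automaton that gives weight $\omega(\alpha)$ to each admissible word $\alpha=uwv$ and rejects all other words.

It checks $u$ with $O(s)$ states by counting the letters $\oplus$ since the last $\ominus$. It guesses where $w$ starts. Inside $w$, it stores the number of the round and the position in the line. On a field $\mathtt o^ib\,\mathtt o^j\mathtt{;}$ it first counts $i$. On reading $b$, it guesses $j$, applies the weight of the field and forgets $i$. It then counts $j$ down to verify the guess. This takes $O(dmt)$ states. Finally, it checks with $2s+1$ states that the prefixes of $v$ have heights in $[0,2s]$ and that $v$ has height $0$.

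The automaton is unambiguous because the factorisation $uwv$ is unique. Its reverse evaluates $\beta^\top$, and we join the two by transitions on $\diamond$. To read the code $\chi$, we store the first three letters of each codeword and take the original transition on the fourth. This multiplies the number of states by a constant. □

*Proof of Proposition 3.2(ii).* Let $d=1$. We use two deterministic scans of a word $\alpha$, neither of which distinguishes between the letters of $B$.

The *selector* reads from right to left. It tracks the height of the suffix until it finds the end of the selected block. It then checks the syntax of that block, tracking the position in the line but not the number of rounds. It ends by checking the condition on $u$, which is symmetric under reversal. This takes $O(s+m)$ states.

The *round counter* reads from left to right. It counts the letters $\mathtt{/}$ since the last $\#$, up to $t+1$.

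A letter and the states of the two scans on its two sides determine a factor. For a letter of $B$ in the selected block, it is the weight of its field, or $0$ if the number of its round exceeds $t$. For the closing $\#$ of that block, it is $1$ if there were exactly $t$ rounds and $0$ otherwise. All other factors are $1$. If the selector accepts, the product of the factors is $\omega(\alpha)$ for admissible $\alpha$ and $0$ otherwise.

On $\alpha\diamond\beta^\top$, the encoder runs the round counter on the part $\beta^\top$ and then the selector on the part $\alpha$. The generator runs the round counter on $\alpha$ and then the selector on $\beta^\top$. Each scan thereby sees its word in the required direction.

The encoder annotates every letter with its current state and reports the verdict of its selector in its final output. Both transducers identify the classes of the codewords with constant extra memory. At the fourth letter of a codeword, the generator knows the coded letter and the states of both scans, so it can output the factor. It outputs $0$ if a selector rejects, if the input is not in the image of $\chi$, or if $\diamond$ does not occur exactly once. □

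### C.2 Unidirectional Representations of Selection Language Models

*Proof of Proposition 3.1.* We first show that the model is sequential and co-sequential. By Proposition 3.2(i), we may apply Proposition 2.2 to it and to its reverse.

*Words with a common prefix.* Let $\alpha=\gamma\alpha'=uwv$ and $\beta=\gamma\beta'=u'w'v'$ be admissible, with $|\alpha'|,|\beta'|\le n$. We show that $\omega(w)/\omega(w')$ lies in a finite set that does not depend on $\alpha$ and $\beta$.

Suppose that $|u|=|u'|$. The fields of $w$ and $w'$ that end inside $\gamma$ are then the same and have the same weights. Each block has at most $n$ other fields, and the claim follows.

Suppose that $|u|<|u'|$. The word $u'$ ends with $\#$, and the only $\#$ in $w$ is its last letter. So either $\gamma$ is a prefix of $u'$ or $|uw|\le|u'|$. In both cases, the positions of $\gamma$ that belong to $w$ also belong to $u'$, and those that belong to $w'$ also belong to $v$.

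A factor of $u'$ or $v$ without $\ominus$ contains at most $2s$ letters $\oplus$, and the lines of a round contain no $\ominus$. Hence each of $w$ and $w'$ has at most $2st+n$ lines. Their weights therefore range over a finite set.

*Words with a common suffix.* Now let $\alpha=\alpha'\gamma$ and $\beta=\beta'\gamma$. If no suffix of $\gamma$ has positive height, then the selected blocks lie inside $\alpha'$ and $\beta'$ and have length at most $n$.

Otherwise, they end at the same position of $\gamma$. A line has exactly $m$ fields and a block has exactly $t$ rounds, so the indices $\rho$ and $\kappa$ of a field can be computed from the end of the block. Thus the fields whose preceding letter lies in $\gamma$ are common to both blocks and have the same weights. Each block has at most $n$ other fields, and the ratio again lies in a finite set.

*The whole model.* Suppose that $\chi(\alpha_1\diamond\beta_1^\top)$ and $\chi(\alpha_2\diamond\beta_2^\top)$ are $n$-close words of the support. Their lengths differ by at most $n$, and the uncoded words are also $n$-close.

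If the common prefix contains $\diamond$, then $\alpha_1=\alpha_2$, and the suffix case applies to $\beta_1$ and $\beta_2$. If it does not, then $|\beta_1|,|\beta_2|\le n$, and the prefix case applies to $\alpha_1$ and $\alpha_2$. Only finitely many words are $n$-close to $\epsilon$. Hence Proposition 2.2(ii) holds. The uncoded weights are invariant under reversal, so the same argument applies to the reversed model.

*The lower bound.* Call a block *full* if each of its rounds has $s$ lines and $s$ letters $\ominus$. For each of the $mt$ pairs $(\rho,\kappa)$, a full block contains an arbitrary multiset of $s$ fields out of $d^2\sigma$. By unique factorisation into primes, full blocks have exactly
$$M:=\binom{s+d^2\sigma-1}{s}^{mt}$$
distinct weights.

Let $z=w_1\cdots w_s$ be a concatenation of full blocks. For $1\le i\le s$, the word $z\ominus^{s-i}$ is admissible and its selected block is $w_i$. Fix an admissible $\beta$. The state that a sequential transducer for $\mathbb P$ reaches on $\chi(z)$ determines the ratios
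$$\frac{\mathbb P\big(\chi(z\ominus^{s-i}\diamond\,\beta^\top)\big)}{\mathbb P\big(\chi(z\diamond\beta^\top)\big)}=(2\sigma)^{-4(s-i)}\,\frac{\omega(w_i)}{\omega(w_s)}\qquad(1\le i<s).$$
With $w_s$ fixed, this tuple takes $M^{s-1}$ values. So $\operatorname{seq}(\mathbb P)\ge M^{s-1}$. The same argument, with the suffixes $\chi(z^\top)$ and the prefixes $\chi(\beta\diamond\ominus^{s-i})$, bounds $\operatorname{coseq}(\mathbb P)$. □

### C.3 The Optimal Gap

In this appendix, we prove Theorem 3.1. For positive integers $a,b,c$, we have
$$\binom{c(a+b)}{ca}\le\binom{a+b}{a}^{3c}.\tag{1}$$
Indeed, assume by symmetry that $a\le b$. The left side is at most $(e(1+b/a))^{ca}\le(1+b/a)^{3ca}$, and $(1+b/a)^a\le\binom{a+b}{a}$.

**Proposition C.1.** *Let an unambiguous automaton with at most $n$ states and at most $E$ transitions represent a sequential language model $\mathbb P$. Suppose that $|S_u|\le k$ for all $u$ and that the pair graph has at most $V$ vertices. Then*
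$$\operatorname{seq}(\mathbb P)\le(n+1)^{3k}\binom{V+E}{E}^{2k}.$$

*Proof.* There are at most $(n+1)^k$ sets $S_u$. The runs to $p,q\in S_u$ form a walk in the pair graph. Erasing its closed subwalks preserves its weight and leaves fewer than $V$ edges. So $x_u(p)-x_u(q)$ is determined by two initial states and two multisets of at most $V$ transitions. It therefore takes at most $n^2\binom{V+E}{E}^2$ values. A configuration is determined by $S_u$ and fewer than $k$ such differences. □

*Proof of Theorem 3.1.* (i) Take $d=1$ and $m=s=t=n$, where $n=\Theta(N)$ is small enough for Proposition 3.2(ii) to give size at most $N$. Proposition 3.1 gives the lower bound $\binom{n+\sigma-1}{n}^{n^2(n-1)}$. Since $(n+\sigma)/\sigma\le n+1\le\binom{n+\sigma-1}{n}$, we have
$$\binom{n+\sigma}{\sigma}\le\binom{n+\sigma-1}{n}^2.$$
By (1), $\binom{N+\sigma}{\sigma}\le\binom{n+\sigma}{\sigma}^{O(1)}$, and the claim follows.

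(ii) We form the product of the encoder and the generator. Its states are the pairs $(q,r)$ of an encoder state and a generator state.

Suppose that the encoder moves from $q$ to $q'$ on $a$ with output $\gamma$, and that the generator moves from $r$ to $r'$ on $\gamma^\top$. We then add a transition from $(q',r)$ to $(q,r')$ on $a$, weighted by the generator's output on $\gamma^\top$. For each $q$, there is one initial state $(q,r)$, obtained and weighted by running the generator on the reversed final output of $q$. The final states are those in which $q$ is the encoder's initial state. They are weighted by finishing the generator's run on the encoder's reversed initial output. We delete everything of weight $0$ and every state that lies on no accepting run.

A run from an initial state is determined by its input and the encoder component of its last state. That component fixes the earlier encoder components, and these fix the generator components. Hence the product is unambiguous, represents $\mathbb P$ and satisfies $|S_u|\le N$. It has at most $N^2$ states and $N^2\sigma$ transitions. Proposition C.1 with $V=N^4$, together with (1) for $c=N^2$, gives the bound on $\operatorname{seq}(\mathbb P)$.

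In the reversed product, all states reached on a given word have the same encoder component. So again $|S_u|\le N$, and now $V\le N^3$. The same calculation gives the bound on $\operatorname{coseq}(\mathbb P)$. □

## D Conciseness of Latent Decompositions

### D.1 Counting Multisets of Bounded Cost

**Proposition D.1.** *Consider finitely many items with positive integer costs. Suppose that, for each integer $\delta\ge1$, at most $A\delta$ items have cost at most $\delta$. Then, for every $z>0$, the number of multisets of total cost at most $C$ is at most $(1+z)^C\exp(2A/z)$.*

*Proof.* Write $c(e)$ for the cost of an item $e$. For $0<\theta<1$, summation by parts gives
$$\sum_e\theta^{c(e)}\le\sum_{\delta\ge1}A\delta\,(\theta^\delta-\theta^{\delta+1})=\frac{A\theta}{1-\theta}.$$
The number of multisets is at most $(1+z)^C\prod_e\big(1-(1+z)^{-c(e)}\big)^{-1}$. The logarithm of the product is
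$$\sum_{n\ge1}\frac1n\sum_e(1+z)^{-nc(e)}\le\sum_{n\ge1}\frac{A}{n\big((1+z)^n-1\big)}\le\frac Az\sum_{n\ge1}\frac1{n^2}\le\frac{2A}z.\qquad\square$$

### D.2 Runs with Many Competitors

In this appendix, we prove Proposition 4.1. The objects in Steps 1 and 2 depend only on the automaton and on $k$.

**Step 1: potentials and spans.** Call an edge of the pair graph *internal* if its ends lie in the same strongly connected component, and *crossing* otherwise.

By Proposition 2.2, closed walks have weight $0$. Fix a root in each component, and let $D(v)$ be the weight of a walk to $v$ from the root of its component. This value does not depend on the walk. For every internal edge $(e,f)$ from $(p,q)$ to $(p',q')$, we obtain
$$\operatorname{wt}(e)=\operatorname{wt}(f)+D(p',q')-D(p,q).\tag{2}$$

List the components in topological order. Let $h(v)$ be the total number of vertices in the component of $v$ and in all earlier components. The *span* of a crossing edge from $v$ to $v'$ is the positive integer $h(v')-h(v)$. Two facts are immediate.

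**(S1)** The spans of the crossing edges of any walk sum to at most $N^2$.

**(S2)** For each $v$, at most $\delta$ vertices $v'$ satisfy $0<h(v')-h(v)\le\delta$.

**Step 2: costs of transitions.** Call a transition $(q,a,q')$ *thin* if $q$ has at most $4N/k$ outgoing transitions on $a$. There are at most $4\sigma N^2/k$ thin transitions.

A state $q$ is a *$\delta$-witness* for a transition $e$ if, for some transition $f$ leaving $q$, the pair $(e,f)$ is a crossing edge of span at most $\delta$. Let $c_0(e)$ be the least $\delta$ for which $e$ has at least $k/4$ distinct $\delta$-witnesses, or $\infty$ if there is none. The *cost* $c(e)$ is $1$ if $e$ is thin, and $c_0(e)$ otherwise.

Fix $p$, $q$ and $a$. By (S2), $q$ is a $\delta$-witness for at most $\delta$ transitions $(p,a,p')$. So there are at most $\sigma N^2\delta$ pairs of a transition and a $\delta$-witness for it. Consequently, at most $4\sigma N^2\delta/k$ transitions satisfy $c_0(e)\le\delta$. Adding the thin transitions gives
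$$\big|\{e:c(e)\le\delta\}\big|\le A\delta,\qquad A:=8\sigma N^2/k.\tag{3}$$

**Step 3: fast and slow steps.** Let $R$ be as in the proposition. Choose $k$ *reference runs* in $R$ with distinct first states. By (U), they occupy distinct states at all times.

Let $\pi\in R$, and write $e_i$ for its $i$-th transition. Together with each reference run, $\pi$ traces a walk in the pair graph. Call step $i$ of $\pi$ *fast* if it is crossing in at least $k/2$ of these $k$ walks, and *slow* otherwise.

At a fast step, $c_0(e_i)$ is finite. By its minimality, fewer than $k/4$ of the walks cross with a span below $c_0(e_i)$. So at least $k/4$ of them cross with a span of at least $c_0(e_i)\ge c(e_i)$. Summing (S1) over the $k$ walks gives
$$\sum_{i\text{ fast}}c(e_i)\le4N^2.\tag{4}$$

Now consider a slow step, on a letter $a$. By (U), the current states of the reference runs have pairwise disjoint sets of $a$-successors. Hence fewer than $k/4$ reference runs take a transition that is not thin. More than $k/2$ of the walks take an internal edge. Therefore, there are at least $k/4$ distinct thin transitions $f$ such that $(e_i,f)$ is internal. We call them the *partners* of the step. Equation (2) holds for each of them.

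**Step 4: erasing closed walks.** Let $\pi,\pi'\in R$, and erase the closed subwalks of the walk that they trace. This leaves a set $T$ of at most $N^2$ steps with
$$\operatorname{wt}(\pi)-\operatorname{wt}(\pi')=\sum_{i\in T}\operatorname{wt}(e_i)-\sum_{i\in T}\operatorname{wt}(e'_i).$$
Define $X_k$ as the set of all sums $\sum_{i\in T}\operatorname{wt}(e_i)$, over all $u$ and $R$ as in the proposition, all $\pi\in R$ and all sets $T$ of at most $N^2$ steps, together with $0$. It remains to bound $|X_k|$.

In such a sum, rewrite each slow term by (2), using a partner that we choose in Step 6. The sum becomes $Y+Z$, where

- $Y$ is the weight of a multiset of transitions whose total cost, by (4), is at most $5N^2$;
- $Z=\sum_vn_vD(v)$ for integers $n_v$ with $\sum_v|n_v|\le2N^2$.

**Step 5: counting the values of $Y$.** Put
$$z_0:=\max\big\{\sqrt{\sigma/N},\,\sigma/N\big\},\qquad z:=z_0\sqrt{N/k}.$$
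Since $k\le N$, concavity gives
$$\log(1+z)\le\sqrt{N/k}\,\log(1+z_0)\le2\lambda\sqrt{N/k}.$$
Moreover,
$$A/z=8N^2\sqrt{N/k}\,\min\big\{\sqrt{\sigma/N},1\big\}=O\big(\lambda N^2\sqrt{N/k}\big).$$
By (3) and Proposition D.1, applied to the transitions of finite cost, $Y$ takes at most $\exp\big(O(\lambda N^2\sqrt{N/k})\big)$ values.

**Step 6: counting the values of $Z$.** Let $0<\zeta\le1$, and consider the vectors $(n_v)$ with at most $\zeta N^2$ non-zero entries. Such a vector is specified by its support, its signs and its absolute values. For a support of size $j$, there are $\binom{2N^2}{j}$ choices of the absolute values. So the number of these vectors is at most
$$\sum_{j\le\zeta N^2}\binom{N^2}{j}2^j\binom{2N^2}{j}\le\exp\big(O(N^2\zeta\log(e/\zeta))\big)\le\exp\big(O(N^2\zeta^{3/4})\big).\tag{5}$$

Put $y:=k^2/(\sigma N)$, and note that $y\le N$. If $y\le2$, we choose the partners arbitrarily and apply (5) with $\zeta=1$.

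If $y>2$, we choose them so that few values of $D$ occur. We may assume that $T$ contains a slow step, since otherwise $Z=0$. A uniformly random thin transition is a partner of a given slow step with probability at least
$$\frac{k/4}{4\sigma N^2/k}=\frac y{16N}.$$
Draw $H:=\lceil16N(\log y)/y\rceil$ thin transitions independently. A given slow step has no partner among them with probability at most $1/y$. Hence some draw provides partners for all but at most $N^2/y$ slow steps of $T$. We use these partners where possible, and arbitrary partners elsewhere.

A drawn transition $(q,a,q')$ contributes values of $D$ only at vertices whose second component is $q$ or $q'$. Each remaining step contributes two vertices. So the number of non-zero entries is at most
$$2NH+2N^2/y\le(32\log y+4)N^2/y.$$
We apply (5) with $\zeta=\min\{1,(32\log y+4)/y\}$, for which $\zeta^{3/4}=O(y^{-2/3})$.

In both cases, $Z$ lies in a set of size $\exp\big(O(N^2\min\{1,y^{-2/3}\})\big)$ that depends only on the automaton and on $k$. Together with Step 5, this proves Proposition 4.1. □

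### D.3 The Optimal Gap

*Proof of Theorem 4.1(i).* For an integer $n\ge2$, take
$$s=n,\qquad t=1,\qquad d=\big\lceil\sqrt{n/\sigma}\,\big\rceil,\qquad m=\lceil n/d\rceil.$$
Then $dm\le2n$. By Propositions 3.2(i) and 2.1, we can choose $n=\Theta(N)$, with $n\le N$, so that $\mathbb P_{d,m,s,t}$ has a standard latent decomposition of size at most $N$.

By Proposition 3.1, the logarithms of $\operatorname{seq}$ and $\operatorname{coseq}$ are at least
$$m(n-1)\log\binom{n+d^2\sigma-1}{n}\ge m(n-1)\,n\log\Big(1+\frac{d^2\sigma}{2n}\Big).$$
If $\sigma\le n$, then $d^2\sigma\ge n$ and $m\ge\sqrt{n\sigma}/2$, so this is $\Omega(n^{5/2}\sqrt\sigma)$. If $\sigma>n$, then $d=1$ and $m=n$, so it is $\Omega\big(n^3\log(1+\sigma/n)\big)$. Both expressions are $\Omega(\lambda N^3)$. □

*Proof of Theorem 4.1(ii).* By Proposition 2.1, we may start from an unambiguous automaton with at most $N$ states. Its reverse is also unambiguous, so it suffices to treat $\operatorname{seq}(\mathbb P)$. By Proposition 2.2, it suffices to count the non-empty configurations.

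Fix $u$ with $S_u\ne\emptyset$, and consider the runs on $u$ from the initial states to the states of $S_u$. Let $n_i$ be the number of distinct states that they occupy after $i$ letters. By (U), two runs that share a state agree at all earlier times. Hence $n_i$ is non-decreasing.

For each power of two $k\le N$, the times $i$ with $k\le n_i<2k$ form a possibly empty interval, which we call an *epoch*. Restrict the runs to a non-empty epoch. The restrictions have at least $k$ distinct first states. Each is determined by its last state, so there are fewer than $2k$ of them. By Proposition 4.1, the differences between their weights lie in $X_k-X_k$.

The configuration of $u$ is therefore determined by the following data:

(a) the set $S_u$ and the list of non-empty epochs;

(b) for each run, its initial state and its at most $\log_2N$ transitions between consecutive epochs;

(c) for each epoch, the weights of its restrictions relative to one of them, indexed by their last states.

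Indeed, (a) and (b) show which restriction each run follows in each epoch. The weights omitted in (c) add the same constant to every $x_u(p)$.

The logarithm of the number of choices for (a) and (b) is $O(N\log N\log(\sigma N))$. This is $O(\lambda N^3)$, because $\lambda=\Omega(N^{-1/2})$ and $\log\sigma\le\log N+2\lambda$.

For (c), the logarithm is at most $\sum_k4k\log|X_k|$, where $k$ ranges over the powers of two up to $N$. The two terms of Proposition 4.1 give the geometric sums
$$\sum_kk\,\lambda N^2\sqrt{N/k}=O(\lambda N^3)$$
and, after splitting at $k=\sqrt{\sigma N}$,
$$\sum_kkN^2\min\big\{1,(\sigma N/k^2)^{2/3}\big\}=O\big(N^2\min\{N,\sqrt{\sigma N}\}\big)=O(\lambda N^3).$$
Thus there are $2^{O(\lambda N^3)}$ configurations. □
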